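# Sufficient variable screening for right censored data in random latent variable designs: a rate–distortion law for the query complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** An active predictor can be independent of the survival time, both alone and together with any small set of other predictors. We study the computation needed to retain such predictors when the $p$ predictors are independent within each of $K$ unobserved subpopulations. The censored response depends on $s$ predictors, either arbitrarily, if each has $q$ levels, or through products of $q$ basis functions. Censoring is conditionally independent, hazards are bounded, and the probability of remaining at risk is bounded below. Suppose that the subpopulations carry independent nondegenerate random perturbations, that $s$ grows slowly with the sample size $n$, and that $K=q^{Rs}$ with $R$ bounded away from 0 and 1. We give a procedure that retains every effect of size $1/(4s)$, uniformly over the survival model, in time $p^{sD(R)+O(\log s)}$. Here $D$ is Shannon's distortion–rate function for a uniform $q$-ary source. Up to the logarithmic term, no statistical query algorithm has a smaller exponent, whatever the $K$ subpopulations are. The same law holds for binary predictors driven by squared exponential Gaussian fields on an $r$-dimensional latent factor, with $(\log n)^r$ in place of $K$.

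*Key words and phrases:* Covering code; Feature screening; Latent class; Right censoring; Statistical query.

## 1. Introduction

Sure independence screening (Fan and Lv, 2008) makes an ultrahigh-dimensional regression manageable by examining one predictor at a time. Model-free versions exist for complete responses (Li, Zhong and Zhu, 2012) and for censored ones (He, Wang and Hong, 2013; Song et al., 2014; Chen, Peng and Zhou, 2026). All of them can lose an active predictor that is marginally independent of the response.

Yang, Yuan and Yin (preprint SS-2021-0250) addressed this loss for right censored data. Following Yin and Hilafu (2015), they aimed at a sufficient set of predictors, and they compared each predictor with the response and all the other predictors together. Their simulations suggest that dependence among predictors can expose what marginal screening misses. Their theorems, however, assume that the utilities are large on the set to be recovered. This leaves a basic question open. How much does dependence among the predictors help, if the guarantee must hold for every sparse model?

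For independent predictors the answer is known. A noisy parity of $s$ predictors forces about $p^s$ statistical queries (Kearns, 1998; Blum et al., 1994), and Joshi, Misiakiewicz and Srebro (2024) found the exponent for each fixed link. Smoothed analysis avoids this cost when the link is fixed before the design is perturbed (Kalai and Teng, 2008; Chandrasekaran and Klivans, 2025; Cornacchia, Mikulincer and Mossel, 2025). That order of choices excludes the links that cancel against the design, which are the reason for sufficient screening.

The closest earlier work is Arpe and Mossel (2008). They learn a noiseless Boolean function of $s$ variables in time about $p^{s/K}$ from $K$ product distributions, each with a common bias in all coordinates, and they suggest mixtures as an application. Their proof needs the regression function to take only two values. In genetics, interactions between one locus and the genetic background are used to detect epistasis (Jannink, 2007; Crawford et al., 2017). We know of no earlier result that gives the cost for arbitrary conditional distributions in a heterogeneous population.

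We determine this cost for predictors that are independent given a latent variable. Consider $K=q^{Rs}$ randomly perturbed subpopulations, where $q$ is the number of levels or basis functions per predictor, $R$ stays in a compact subset of $(0,1)$, and $s$ grows slowly. Under the regularity conditions of Section 5, the statistical query complexity of sure screening is

$$p^{\,sD(R)+O(\log s)}. \tag{1.1}$$

The latent variable thus acts as a description of the active predictors at rate $R$. The fraction of them that must still be searched for jointly is the distortion $D(R)$. For binary predictors and $R=1/2$, the exponent falls from $s$ to about $0.11s$.

A procedure that does not know the subpopulation labels attains (1.1) as its running time. It needs no censoring weights and no marginal signal condition. The lower bound holds for every choice of $K$ subpopulations, so the exponent $s/K$ cannot extend to general responses. We also prove (1.1) for a Gaussian field design with a continuous latent factor.

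Section 2 gives the setting, Section 3 the dependency measures, and Section 4 the procedure. The theorems are stated in Section 5 and illustrated in Section 6. Section 7 discusses their scope, and the Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean norm, $[q]=\{1,\dots,q\}$, and $e_1,\dots,e_q$ for the standard basis of $\mathbb R^q$. The letter $c$ denotes positive constants that may change between appearances. Unless stated otherwise, they depend only on $q$ and on the constants $B$ and $r$ below.

## 2. Preliminaries and Statistical Query Review

### 2.1 Some preliminaries

Let $Y$ be the survival time, $C$ the censoring time, $T=\min(Y,C)$ and $\delta=\mathbf 1(Y\le C)$. We observe $n$ independent copies of $(\mathbf X,T,\delta)$, where $\mathbf X=(X_1,\dots,X_p)^\top$. The study period is $[0,1]$.

Throughout, $X_1,\dots,X_p$ are independent given an unobserved variable $F$. We call the law of $(F,\mathbf X)$ the *design*, and the conditional law of $(Y,C)$ the *model*. We assume that, for a set $\mathcal A$ of $s$ indices,

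$$Y\perp\!\!\!\perp C\mid\mathbf X,\qquad (Y,C)\perp\!\!\!\perp(F,\mathbf X)\mid\mathbf X_{\mathcal A}. \tag{2.1}$$

Let $\Lambda(t\mid x)$ be the conditional cumulative hazard of $Y$.

**Definition 1.** *The effect of $X_\alpha$ is $\theta_\alpha=\sup|\Lambda(t\mid x)-\Lambda(t\mid x')|$, where the supremum is over $t\le1$ and over $x,x'$ that differ only in coordinate $\alpha$. Put $\mathcal D=\{\alpha:\theta_\alpha>0\}$ and $\mathcal D_\theta=\{\alpha:\theta_\alpha\ge\theta\}$.*

Then $\mathcal D\subseteq\mathcal A$ and $\min(Y,1)\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal D}$, so $\mathcal D$ is sufficient in the sense of Yin and Hilafu (2015). Our aim is a short list containing $\mathcal D_\theta$. A predictor belongs to $\mathcal D_\theta$ as soon as it has an effect of size $\theta$ at one configuration of the others.

Fix $q\ge2$ linearly independent nonnegative functions $\mathbf b=(b_1,\dots,b_q)^\top$ with sum one. For predictors with $q$ levels, these are the level indicators. For continuous predictors, they may be B-splines. For an index set $J$ and $z\in[q]^J$, write $b_z(x_J)=\prod_{j\in J}b_{z_j}(x_j)$, and let $\mathcal V_J$ be the span of these products. Define

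$$\mu_j(f)=E\{\mathbf b(X_j)\mid F=f\},\qquad \Gamma_j(f)=E\{\mathbf b(X_j)\mathbf b(X_j)^\top\mid F=f\}.$$

### 2.2 Review of statistical queries and the distortion–rate function

A *query algorithm with tolerance $\varepsilon$* (Kearns, 1998) submits functions $\psi(F,\mathbf X,T,\delta)$ with values in $[-1,1]$. For each one it receives a number within $\varepsilon$ of $E\psi$, and any such number is an admissible answer. The algorithm may be adaptive and randomized. We let it know the design and use $F$, which strengthens the lower bounds.

Let

$$\rho(s,k)=q^{-s}\sum_{i=0}^{k}\binom si(q-1)^i$$

be the fraction of $[q]^s$ in a Hamming ball of radius $k$. Put

$$H(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x).$$

The distortion–rate function $D(R)$ of Shannon (1959) is the solution in $[0,1-1/q]$ of $H(D)=1-R$. For $k/s\le1-1/q$, the standard volume estimate (Cohen et al., 1997) is

$$(s+1)^{-1}q^{s\{H(k/s)-1\}}\le\rho(s,k)\le q^{s\{H(k/s)-1\}}. \tag{2.2}$$

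## 3. New Dependency Measures for Right Censored Data

### 3.1 A local utility of order $k$

For an integer $L$, let $\mathcal H$ consist of the variables $\mathbf 1(T\ge l/L)$ and $\mathbf 1(T\le l/L,\delta=1)$, for $l=0,\dots,L$. For $1\le k\le s$, define

$$u_\alpha(f)=\max\big|\operatorname{cov}\{b_a(X_\alpha),\,b_z(\mathbf X_J)\varphi\mid F=f\}\big|. \tag{3.1}$$

The maximum is over $a\in[q]$, $\varphi\in\mathcal H$, sets $J\not\ni\alpha$ with $|J|<k$, and $z\in[q]^J$. Each term involves at most $k$ predictors. For $k=1$, this is a marginal utility within a subpopulation.

If $\alpha\notin\mathcal A$, then $X_\alpha$ is independent of $(\mathbf X_{-\alpha},T,\delta)$ given $F$. Hence

$$u_\alpha(f)=0\qquad\text{for all } f \text{ and all }\alpha\notin\mathcal A. \tag{3.2}$$

### 3.2 A sample version without labels

The whole predictor vector shows which subjects have similar values of $F$. Using a dissimilarity of the type introduced by Zhang, Levina and Zhu (2017), set

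$$S_{il}=\frac1p\sum_{j=1}^p\mathbf b(X_{ij})^\top\mathbf b(X_{lj}),\qquad \Delta_{ii'}=\max_{l\notin\{i,i'\}}|S_{il}-S_{i'l}|.$$

For a bandwidth $h$, define the weights $w_{ii'}=\min\{1,(2-\Delta_{ii'}/h)_+\}$. Let $\widehat u_{\alpha,i}$ be (3.1) computed under the empirical distribution that gives subject $i'$ a mass proportional to $w_{ii'}$.

## 4. A Sufficient Variable Screening Procedure for Right Censored Data

**Local Sufficient Variable Screening of order $k$ (LSVS$_k$):**

1. Compute the weights $w_{ii'}$ from the predictors.
2. Compute $\widehat u_\alpha=\max_i\widehat u_{\alpha,i}$ for $\alpha=1,\dots,p$.
3. Return the set $\widehat{\mathcal D}$ of the $d$ indices with the largest $\widehat u_\alpha$.

Any $d\ge s$ may be used, for example $\lfloor n/\log n\rfloor$. If $L\le n\le p$, cumulative sums over time give a running time of $O\{kn^2(qp)^k\}$. The cost is therefore governed by the smallest order $k$ that is safe for every model.

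## 5. Theoretical Properties

Let $G_0(t\mid x)=\Pr(T\ge t\mid\mathbf X=x)$ and $G_1(t\mid x)=\Pr(T\le t,\delta=1\mid\mathbf X=x)$. Fix $B\ge4$. The first condition concerns the model.

**(C1):** Relation (2.1) holds. For every $x$, the hazard of $Y$ on $[0,1]$ exists and is at most $B$, and $G_0(1\mid x)\ge1/B$. For $t\le1$, the functions $G_0(t\mid\cdot)$ and $G_1(t\mid\cdot)$ belong to $\mathcal V_{\mathcal A}$.

For predictors with $q$ levels, the last requirement is automatic, so no form is imposed on the dependence of $Y$ or $C$ on $\mathbf X_{\mathcal A}$. For other bases, it holds if the survival function lies in $\mathcal V_{\mathcal A}$ and $C$ is independent of $(\mathbf X,Y)$. The next two conditions concern the design.

**(C2):** $F$ takes the values $1,\dots,K$, each with probability at least $1/(BK)$.

**(C3):** The laws of $X_j$ given $F=f$ are drawn independently over all pairs $(j,f)$. For some $\sigma\in(0,1/2]$ and all $j,f$,

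$$\sup_{\|v\|=1}\Pr\{|v^\top\mu_j(f)|<\sigma\}\le1/(2q), \tag{5.1}$$

$$\Gamma_j(f)\succeq\sigma I. \tag{5.2}$$

Condition (C3) allows arbitrary level probabilities, bounded away from zero, to which small independent uniform perturbations within the simplex are added. It also covers genotypes in Hardy–Weinberg proportions whose allele frequencies are independent, with uniformly bounded densities on a compact subset of $(0,1)$.

Our first theorem derives a lower bound on the utilities, a property that is usually assumed.

**Theorem 1.** *Assume (C2) and (C3), fix $\mathcal A$ and $1\le k\le s$, and write $\rho=\rho(s-1,k-1)$. There is a constant $c_1\ge4$ for which the following holds. Define $\kappa$ and $\xi$ in either of two ways.*

*(i) If $K\rho\ge4\ell$ for an integer $\ell\ge1$, let $\kappa=\sigma^{c_1s\ell}$ and $\xi=sq^s4^{-\ell}$.*

*(ii) If $\mu_j(1),\dots,\mu_j(K)$ are identically distributed for each $j$, let $\kappa=\sigma^{c_1s}$ and $\xi=sq^se^{-K\rho/8}$.*

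*Outside a set of designs of probability $\xi$,*

$$\min_{\alpha\in\mathcal D_\theta}\max_fu_\alpha(f)\ge\kappa\theta$$

*simultaneously for all models satisfying (C1), all $\theta\in(0,1]$, and all $L\ge8B^2/\theta$.*

The exceptional set does not depend on the model. The model may therefore be chosen after the design, with the aim of cancelling all associations of low order.

**Theorem 2.** *In either case of Theorem 1, let $\theta\in(0,1]$, $d\ge s$, $h=n^{-1/4}$ and $8B^2/\theta\le L\le n\le p$. There is a constant $c_2$ such that, if*

$$n\ge c_2Ks\log p/(\kappa\theta)^2,$$

*then outside a set of designs of probability $\xi+K^2e^{-p/8}$, every model satisfying (C1) has*

$$\Pr\Big(\min_{\alpha\in\mathcal D_\theta}\widehat u_\alpha>\max_{\alpha\notin\mathcal A}\widehat u_\alpha\Big)\ge1-3n^{-2}.$$

*In particular, $\Pr(\mathcal D_\theta\subseteq\widehat{\mathcal D})\ge1-3n^{-2}$.*

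When the other parameters are fixed, a sample size of order $\log p$ suffices. In case (ii), if $K\rho\ge16s\log(qp)$, a union bound gives the conclusion for all sets $\mathcal A$ at once.

To compare upper and lower bounds, let $\mathcal A$ be uniformly distributed among the sets of size $s$, independently of the design. For a procedure that returns at most $d$ indices, put

$$\mathcal P_a=E\big\{\inf\Pr(\mathcal D_\theta\subseteq\widehat{\mathcal D})\big\}.$$

The expectation is over $\mathcal A$ and the design. The infimum is over the models satisfying (C1) and, for a query algorithm, over admissible answers.

**Theorem 3.** *Let $F$ take at most $K$ values, with arbitrary laws for the conditionally independent predictors. Suppose that $1\le k\le s$, $p\ge2s^2$, $\theta=1/(4s)$ and*

$$K\rho(s,k-1)<1.$$

*For every $\mathcal A$, there is an uncensored model satisfying (C1) in which $\mathcal D_\theta$ is nonempty and $Y\perp\!\!\!\perp(F,\mathbf X_J)$ whenever $|J|<k$. Moreover, every algorithm making at most $Q$ queries of tolerance $\varepsilon\in(0,1/4]$ has*

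$$\mathcal P_a\le Q\varepsilon^{-2}(2s/p)^k+2sd/p. \tag{5.3}$$

Theorems 2 and 3 turn on nearly the same quantity, the total volume of $K$ Hamming balls of radius $k-1$. Before combining them, we introduce a design with a continuous factor.

**(C2\*):** The predictors are binary, so $q=2$. The factor $F$ takes values in $[0,1]^r$, where $r$ is fixed, and has a density of at least $1/B$ there. Also $\Pr(X_j=1\mid F=f)=\Phi\{Z_j(f)\}$. Here $\Phi$ is the standard normal distribution function, and the $Z_j$ are independent centered Gaussian fields with covariance $\exp(-\|f-f'\|^2/2)$.

**Theorem 4.** *Let $n,s\to\infty$, with $\theta=1/(4s)$, $s\le d\le n$, $L=n$ and $n^2\le p\le\exp(n^{c_0})$. Consider either of the following settings.*

*(I) Conditions (C2) and (C3) hold with $q$ and $\sigma$ fixed, and $s^2\le c_0\log n$. In case (ii) of Theorem 1, $s\le c_0\log n$ is enough. Put $R=s^{-1}\log_qK$ and $h=n^{-1/4}$.*

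*(II) Condition (C2\*) holds. Put $R=s^{-1}r\log_2(\log n)$ and $h=n^{-1/(10r)}$.*

*Suppose that $R$ stays in a compact subset of $(0,1)$ and that the constant $c_0>0$ is small enough. Then, for a sufficiently large constant $c_3$, the following hold.*

*(a) LSVS$_k$ with $k=\lceil sD(R)+c_3\log s\rceil$ has $\mathcal P_a\to1$ and runs in time $p^{sD(R)+O(\log s)}$. A query algorithm with tolerance $1/n$ achieves $\mathcal P_a\to1$ with $p^{sD(R)+O(\log s)}$ queries.*

*(b) For any fixed $a>0$, every algorithm making at most $p^{sD(R)-c_3\log s}$ queries of tolerance $n^{-a}$ has $\mathcal P_a\to0$.*

The leading exponent does not depend on the size or the distribution of the perturbations. By Theorem 3, no deliberate choice of $K$ subpopulations improves on a random choice by more than $O(\log s)$ in the exponent. In setting (II), the rate increases with $n$, because a larger sample resolves more of the latent space.

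## 6. Examples

**Example 1.** *Two subpopulations.* Let $s\ge2$ and $K=2$. Let the predictors be binary, with probabilities in $(0,1)$ that differ between the two subpopulations. Then $\mu_j(1),\mu_j(2)$ form a basis of $\mathbb R^2$. Their tensor products over $\mathcal A\setminus\{\alpha\}$ form a basis indexed by the words in $\{1,2\}^{s-1}$.

Every word is within Hamming distance $\lceil s/2\rceil-1$ of a constant word. For $k=\lceil s/2\rceil$, the left side of (A.2) is therefore a norm. By the last step of Appendix A.2, every active predictor has a positive utility once $L$ is large. Theorem 3 applies with $k=\lfloor s/2\rfloor$. A second subpopulation thus halves the required order.

**Example 2.** *Linear time.* Take $k=1$ in case (ii), with $K\ge16sq^{s-1}\log q$, so that $\xi\le sq^{-s}$. At the sample size of Theorem 2, LSVS$_1$ retains $\mathcal D_\theta$ in time $O(n^2p)$, even for pure interactions of order $s$. If instead $K\{1+s(q-1)\}<q^s$, Theorem 3 applies with $k=2$. This locates the number of subpopulations needed for linear query complexity within a factor of order $s^2$.

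**Example 3.** *An exact integer exponent.* Fix $s$ and a noninteger $t\in(0,s)$, and let $K=\lceil q^t\rceil$ and $k=\lceil s-t\rceil$. As $q$ grows,

$$K\rho(s,k-1)\asymp q^{t+k-s-1}\to0,\qquad K\rho(s-1,k-1)\asymp q^{t+k-s}\gg\log q.$$

For every large fixed $q$, under (C2) and (C3), Theorem 2 with $\ell=\lceil s\log_2q\rceil$ and Theorem 3 apply with the same $k$. The two bounds then give the same exponent $\lceil s-t\rceil$.

## 7. Discussion

In the designs studied here, dependence among predictors reduces the cost of sufficient screening by an amount fixed by the number of subpopulations that can be resolved. Under (C1), censoring changes the constants in the sample size and leaves the exponent unchanged.

The results have three main limits. First, the predictors must be independent given $F$, although known dependent blocks can be treated as single predictors with more levels. Second, the predictors that drive censoring are counted in $s$. Third, the lower bounds concern query algorithms. Outside that class, fast matrix multiplication reduces the exponent for noisy parities by a constant factor (Valiant, 2015), and a similar gain may be possible here.

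## Appendix

### A.1 Three lemmas

The first lemma transfers an effect on the hazard to the observed response.

**Lemma 1.** *Assume (C1), $\theta_\alpha\ge\theta$ and $L\ge8B^2/\theta$. For some $\varphi\in\mathcal H$, the function $g(x)=E(\varphi\mid\mathbf X=x)$ satisfies $\sup|g(x)-g(x')|\ge\theta/(6B^2)$, where the supremum is over $x,x'$ that differ only in coordinate $\alpha$.*

*Proof.* Let $\beta$ be the largest such supremum over $\mathcal H$. Fix $x,x'$, use primes for functions evaluated at $x'$, and let $\lambda$ be the hazard. Conditional independence gives $dG_1=G_0\lambda\,dt$. Hence $|G_1-G_1'|\le\beta+B/L$ on $[0,1]$. Monotonicity of $G_0$ and $G_0'$ gives $\int_0^1|G_0-G_0'|\le\beta+2/L$. Now

$$\Lambda(t)-\Lambda'(t)=\int_0^t\frac{d(G_1-G_1')}{G_0}+\int_0^t\frac{G_0'-G_0}{G_0}\lambda'\,du.$$

The function $1/G_0$ is at most $B$, and its upper level sets are intervals. The first integral is therefore at most $2B(\beta+B/L)$ in absolute value. The second is at most $B^2(\beta+2/L)$. Thus $\theta\le3B^2\beta+4B^2/L\le3B^2\beta+\theta/2$. ∎

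The next lemma is the normalization of Tyler (1987) and Forster (2002), with a bound on its condition number.

**Lemma 2.** *Let $\mu$ be a random probability vector in $\mathbb R^q$ satisfying (5.1). There is a nonrandom matrix $\Omega$, with singular values in $[1,\sigma^{-c}]$, such that $\bar\mu=\Omega\mu/\|\Omega\mu\|$ satisfies $E\bar\mu\bar\mu^\top=I/q$.*

*Proof.* Consider the continuous function $\Psi(\Omega)=E\log\|\Omega\mu\|$ on matrices of determinant one. Let $t\ge1$ be the largest singular value of $\Omega$. Always $\|\Omega\mu\|\ge t^{1-q}q^{-1/2}$. By (5.1), $\|\Omega\mu\|\ge\sigma t$ with probability at least $1-1/(2q)$. Hence

$$\Psi(\Omega)\ge\tfrac12\log t+\log(\sigma q^{-1/2}).$$

Since $\Psi(I)\le0$, a minimizer exists and has $t\le q/\sigma^2$. Its condition number is at most $t^q\le\sigma^{-c}$.

For every symmetric $S$ of trace zero, differentiating $\Psi(e^{xS}\Omega)$ at $x=0$ gives $E\bar\mu^\top S\bar\mu=0$. Thus $E\bar\mu\bar\mu^\top=I/q$. Rescaling $\Omega$ completes the proof. ∎

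The third lemma is the main tool. It resembles the operator covering lemma of Ahlswede and Winter (2002), but each random subspace may be isotropic in a different inner product. The mismatch affects the size of the lower bound and does not increase the number of subspaces needed.

**Lemma 3.** *Let $\Pi_1,\dots,\Pi_K$ be independent random orthogonal projections on $\mathbb R^\nu$ with $E\Pi_f=\rho I$, where $\rho>0$. Let $M_1,\dots,M_K$ be nonrandom $\nu\times\nu$ matrices with singular values in $[\eta,1]$. Put $m=\lceil3/\rho\rceil$ and $\tau=\{\eta^2/(m+1)\}^5$. If $K\ge\ell m$, then with probability at least $1-\nu4^{-\ell}$,*

$$\max_f\|\Pi_fM_f^\top a\|\ge\tau^\ell\|a\|\qquad\text{for all }a\in\mathbb R^\nu.$$

*Proof.* We begin with a determinant inequality. Let $W\succ0$, let $N$ have $\nu$ columns, and put $V=N^\top W^{-1}N$. Let $\{v_i\}$ be an orthonormal eigenbasis for the compression of $V$ to the range of $\Pi_f$. Jensen's inequality gives

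$$\log\frac{\det(W+N\Pi_fN^\top)}{\det W}=\sum_i\log(1+v_i^\top Vv_i)\ge\operatorname{tr}\{\Pi_f\log(I+V)\}.$$

Taking expectations, we obtain

$$E\log\det(W+N\Pi_fN^\top)\ge(1-\rho)\log\det W+\rho\log\det(W+NN^\top). \tag{A.1}$$

Form $\ell$ disjoint batches of $m$ indices, and let $\Sigma_i$ be the sum of $M_f\Pi_fM_f^\top$ over batch $i$. Then $\Sigma_i\preceq mI$. Put $U_0=\mathbb R^\nu$. Given $U_{i-1}$, compress $\Sigma_i$ to $U_{i-1}$, and let $U_i$ be the span of the eigenvectors with eigenvalues below $\tau$.

Condition on the earlier batches. Let $u=\dim U_{i-1}>0$, and let the columns of $O$ be an orthonormal basis of $U_{i-1}$. Start from $\tau I_u$ and apply (A.1) successively with $N=O^\top M_f$, for which $NN^\top\succeq\eta^2I_u$. Since $(1-\rho)^m\le e^{-3}<1/20$, the matrix $W=\tau I_u+O^\top\Sigma_iO$ satisfies

$$E\log\det W\ge u\big(\tfrac1{20}\log\tau+\log\eta^2\big).$$

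All eigenvalues of $W$ are at most $m+1$, and $\dim U_i$ of them are below $2\tau$. Therefore

$$\log(1/\tau)\,E\dim U_i\le u\log(m+1)-E\log\det W\le u\big(\tfrac15+\tfrac1{20}\big)\log(1/\tau).$$

Each batch thus divides the expected dimension by at least four, and $\Pr(U_\ell\ne\{0\})\le\nu4^{-\ell}$.

Suppose that $U_\ell=\{0\}$, and fix $a$. Let $x=\max_f\|\Pi_fM_f^\top a\|$, let $a_i$ be the projection of $a$ on $U_i$, and put $y_i=\|a-a_i\|$. By the definition of $U_i$,

$$\sqrt\tau\,\|a_{i-1}-a_i\|\le\|\Sigma_i^{1/2}a_{i-1}\|\le\sqrt m\,(x+y_{i-1}).$$

Hence $x+y_i\le(1+\sqrt{m/\tau})(x+y_{i-1})\le\tau^{-1}(x+y_{i-1})$. Since $y_0=0$ and $y_\ell=\|a\|$, we have $\|a\|\le\tau^{-\ell}x$. ∎

### A.2 Proof of Theorem 1

Fix $\alpha\in\mathcal A$ and let $\mathcal A'=\mathcal A\setminus\{\alpha\}$. For a tensor $a\in(\mathbb R^q)^{\otimes\mathcal A'}$, a set $J\subseteq\mathcal A'$ and $z\in[q]^J$, put

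$$a[f,J,z]=\Big\langle a,\ \bigotimes_{j\in J}e_{z_j}\otimes\bigotimes_{j\in\mathcal A'\setminus J}\mu_j(f)\Big\rangle,\qquad |a|_f=\max_{|J|<k,\ z}|a[f,J,z]|.$$

We first show, using only independence and (5.1), that with probability at least $1-\xi/s$,

$$\max_f|a|_f\ge\kappa_0\|a\|\qquad\text{for all }a. \tag{A.2}$$

Here $\kappa_0=\sigma^{cs\ell}$ in case (i), and $\kappa_0=\sigma^{cs}$ in case (ii). For $k=1$, bounds of this kind occur in the smoothed analysis of tensor decompositions (Bhaskara et al., 2014).

Apply Lemma 2 to each $\mu_j(f)$, obtaining $\Omega_{jf}$ and $\bar\mu_{jf}$. Put $P_{jf}=\bar\mu_{jf}\bar\mu_{jf}^\top$ and

$$\Pi_f=\sum_{J\subseteq\mathcal A',\,|J|<k}\ \bigotimes_{j\in J}(I-P_{jf})\otimes\bigotimes_{j\in\mathcal A'\setminus J}P_{jf},\qquad M_f=\bigotimes_{j\in\mathcal A'}\Omega_{jf}^{-1}.$$

The summands are mutually orthogonal projections, so $\Pi_f$ is a projection. Independence and $EP_{jf}=I/q$ give $E\Pi_f=\rho I$. The singular values of $M_f$ lie in $[\eta,1]$, with $\eta=\sigma^{cs}$.

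To bound $\|\Pi_fM_f^\top a\|^2$, replace $I-P_{jf}$ by $I$ in each summand. The matrices $\Omega_{jf}^{-1}$ are contractions, and $\Omega_{jf}^{-1}\bar\mu_{jf}$ is $\mu_j(f)$ times a scalar of size at most $\sqrt q$. Thus

$$\|\Pi_fM_f^\top a\|^2\le\sum_{|J|<k}q^{s-1-|J|}\sum_{z\in[q]^J}a[f,J,z]^2\le(2q)^s|a|_f^2.$$

In case (i), $m\le4/\rho\le4q^s$. Lemma 3 therefore applies with $\nu=q^{s-1}$ and $\tau\ge\sigma^{cs}$, which gives (A.2).

In case (ii), we may take $M_f=M$ for all $f$. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For independent $\nu\times\nu$ matrices $0\preceq\Pi_f\preceq I$ whose sum has mean $K\rho I$, it gives $\sum_f\Pi_f\succeq K\rho I/2$ with probability at least $1-\nu e^{-K\rho/8}$. On this event, $\max_f\|\Pi_fM^\top a\|^2\ge\rho\eta^2\|a\|^2/2$, and (A.2) follows.

By a union bound, (A.2) holds for all $\alpha\in\mathcal A$ with probability at least $1-\xi$. The remaining step is deterministic, and is the only one that uses (5.2).

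Let $\alpha\in\mathcal D_\theta$, and take $\varphi$ and $g$ from Lemma 1. Since $g\in\mathcal V_{\mathcal A}$, there are tensors $a_1,\dots,a_q$ with

$$g(x)=\sum_{i=1}^qb_i(x_\alpha)\Big\langle a_i,\bigotimes_{j\in\mathcal A'}\mathbf b(x_j)\Big\rangle.$$

Each $\mathbf b(x_j)$ is a probability vector, so $\|a_i-a_{i'}\|\ge\theta/(6B^2)$ for some $i,i'$. Apply (A.2) to this difference. For some $f$ and $J$, the matrix $A=(a_i[f,J,z])_{i,z}$ then has two entries in one column that differ by at least $\kappa_0\theta/(6B^2)$.

By conditional independence, the matrix of covariances in (3.1), for these $f$, $J$ and $\varphi$, equals

$$\Sigma A\bigotimes_{j\in J}\Gamma_j(f),\qquad \Sigma=\operatorname{var}\{\mathbf b(X_\alpha)\mid F=f\}.$$

We have $\Sigma\mathbf 1=0$. For $v\perp\mathbf 1$, (5.2) gives

$$v^\top\Sigma v=\min_t\,(v-t\mathbf 1)^\top\Gamma_\alpha(f)(v-t\mathbf 1)\ge\sigma\|v\|^2.$$

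The matrix of covariances therefore has Frobenius norm at least $\sigma^k\kappa_0\theta/(6\sqrt2B^2)$. It has at most $q^k$ entries, so one of them is at least $\kappa\theta$ in absolute value when $c_1$ is large enough. ∎

### A.3 Proof of Theorem 2

Define $\Delta^0$ and $w^0$ as in Section 3.2, with $S_{il}$ replaced by $S^0_{il}=p^{-1}\sum_j\mu_j(F_i)^\top\mu_j(F_l)$. Put $\zeta=(2\log n/p)^{1/2}$.

**Lemma 4.** *Let $L\le n\le p$, and condition on the design and on $F_1,\dots,F_n$. Suppose that each $i$ has at least $m$ indices $i'$ with $\Delta^0_{ii'}\le h$. Suppose also that, whenever $\Delta^0_{ii'}\le2h$, the laws of $X_j$ given $F_i$ and given $F_{i'}$ are within total variation $\omega$ for every $j$. Then, with probability at least $1-2n^{-2}$, we have $\max|\Delta-\Delta^0|\le2\zeta$ and*

$$\max_{\alpha,i}|\widehat u_{\alpha,i}-u_\alpha(F_i)|\le c\Big\{s\omega+\Big(\frac{s\log p}m\Big)^{1/2}+\frac nm\max|w-w^0|\Big\}.$$

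*Proof.* Hoeffding's inequality gives $\max_{i\ne l}|S_{il}-S^0_{il}|\le\zeta$ with probability at least $1-n^{-2}$. This proves the first assertion.

Each covariance in (3.1) is formed from three means of variables with values in $[0,1]$, so it suffices to control these means. Since $\sum_{i'}w^0_{ii'}\ge m$, replacing $w$ by $w^0$ changes a weighted mean by at most $2(n/m)\max|w-w^0|$.

The weights $w^0$ are fixed by the conditioning. After normalization, their squares sum to at most $1/m$. There are at most $6n(L+1)(qp)^k$ weighted means. By Hoeffding's inequality, with probability at least $1-n^{-2}$, all are within $c(s\log p/m)^{1/2}$ of their expectations.

Finally, the expectation of each variable given $\mathbf X$ depends on at most $2s$ predictors. Its expectations given $F_i$ and given $F_{i'}$ therefore differ by at most $2s\omega$ when $w^0_{ii'}>0$. ∎

We now prove Theorem 2. For $f\ne f'$, condition on $\mu_j(f')$ and apply (5.1) with $v\perp\mu_j(f')$. This gives $\Pr\{\|\mu_j(f)-\mu_j(f')\|\ge\sigma\}\ge3/4$. By Hoeffding's inequality, outside a set of designs of probability $K^2e^{-p/8}$,

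$$p^{-1}\sum_j\|\mu_j(f)-\mu_j(f')\|^2\ge\sigma^2/2\qquad\text{for all }f\ne f'. \tag{A.3}$$

Every class contains at least $m=n/(2BK)\ge2$ subjects, except with probability $Ke^{-n/(8BK)}\le n^{-2}$. Within a class, $\Delta^0=0$.

If $F_i\ne F_{i'}$, choose $l\ne i$ in the class of $i$ and $l'\ne i'$ in the class of $i'$. The left side of (A.3) equals $(S^0_{il}-S^0_{i'l})-(S^0_{il'}-S^0_{i'l'})$. Hence $\Delta^0_{ii'}\ge\sigma^2/4$.

Since $\kappa\le\sigma^4$, the sample size condition gives $2\zeta\le h\le\sigma^2/12$ for large $c_2$. Lemma 4 thus applies with $\omega=0$. On its event, both $w_{ii'}$ and $w^0_{ii'}$ equal $\mathbf 1(F_i=F_{i'})$. The estimation error is then at most $c(Ks\log p/n)^{1/2}<\kappa\theta/2$. Theorem 1 and (3.2) give the stated ranking, which places $\mathcal D_\theta$ within the first $s$ indices. ∎

### A.4 Proof of Theorem 3

Call $\mathcal A$ *$\varepsilon$-hidden* if there is $g_{\mathcal A}\in\mathcal V_{\mathcal A}$ with

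$$\sup|g_{\mathcal A}|=1,\qquad |E(g_{\mathcal A}\mid F,\mathbf X_J)|\le\varepsilon\quad\text{for all }|J|<k.$$

The next lemma combines the correlation argument of Blum et al. (1994) with the set system of Nisan and Wigderson (1994).

**Lemma 5.** *Let $k\le s$, $p\ge2s^2$, $\theta=1/(4s)$ and $0<\varepsilon\le1/4$. Then (5.3) holds for any latent variable $F$, after adding to its right side the probability that $\mathcal A$ is not $\varepsilon$-hidden.*

*Proof.* Fix the design. For a hidden set, take $C=\infty$ and give $Y$ the conditional density $1/2+g_{\mathcal A}(x)\chi(t)/4$ on $(0,2)$. Here $\chi=1$ on $(0,1]$ and $\chi=-1$ on $(1,2)$. On $[0,1]$, the hazard is at most 3 and the survival function is at least $1/4$. Both $G_0$ and $G_1$ are affine in $g_{\mathcal A}$, so (C1) holds.

Since $|Eg_{\mathcal A}|\le1/4$, the oscillation of $g_{\mathcal A}$ is at least $3/4$. Its oscillation in some single coordinate is therefore at least $3/(4s)$. The map $g\mapsto-\log(1/2-g/4)$ has derivative at least $1/3$ on $[-1,1]$, so that coordinate belongs to $\mathcal D_\theta$.

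Choose a prime $P\in[p/(2s),p/s]$, so that $P\ge s$. Label $sP$ of the predictors by $[s]\times\mathbb F_P$. The graphs over $[s]$ of the polynomials of degree less than $k$ form a family of $P^k$ sets of size $s$. Two of these sets share fewer than $k$ indices, and each index lies in at most $P^{k-1}$ of them.

For distinct hidden members $\mathcal A,\mathcal B$, conditioning on $(F,\mathbf X_{\mathcal A\cap\mathcal B})$ gives $|Eg_{\mathcal A}g_{\mathcal B}|\le\varepsilon^2$. Let $E_0$ refer to the uncensored model in which $Y$ is uniform on $(0,2)$ and independent of $(F,\mathbf X)$. For a query $\psi$,

$$E_{\mathcal A}\psi-E_0\psi=\tfrac12E(\bar\psi g_{\mathcal A}),\qquad\bar\psi=E_0\{\psi\chi(Y)\mid F,\mathbf X\}\in[-1,1].$$

Suppose that this difference exceeds $\varepsilon$ in absolute value for $M$ hidden members. With suitable signs, the Cauchy–Schwarz inequality gives

$$(2\varepsilon M)^2\le E\Big(\sum\pm g_{\mathcal A}\Big)^2\le M+M^2\varepsilon^2.$$

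Hence $M\le\varepsilon^{-2}$.

Fix the random seed of the algorithm, and run it with the answers $E_0\psi$. These answers are admissible for all but $Q\varepsilon^{-2}$ hidden members. The output meets at most $dP^{k-1}$ members. For every other hidden member, the algorithm misses $\mathcal A$ entirely.

Divide these counts by $P^k$, and average over the seed, the design and a uniformly random labeling. Under such a labeling, a uniformly chosen member is a uniformly distributed set of size $s$. This proves the lemma. ∎

We now prove Theorem 3. For each $f$, consider the span of the product tensors in $(\mathbb R^q)^{\otimes\mathcal A}$ whose $j$th factor is $\mu_j(f)$ for all but at most $k-1$ indices $j$. Extending each $\mu_j(f)$ to a basis shows that this span has dimension $q^s\rho(s,k-1)$.

Since $K\rho(s,k-1)<1$, some tensor $a\ne0$ is orthogonal to all $K$ spans. The function $g(x)=\langle a,\bigotimes_{j\in\mathcal A}\mathbf b(x_j)\rangle$ is nonzero, and we scale it so that $\sup|g|=1$. Taking its expectation given $F=f$ and $\mathbf X_J$ replaces $\mathbf b(X_j)$ by $\mu_j(f)$ for each $j\notin J$. The result is zero when $|J|<k$.

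Every $\mathcal A$ is therefore $0$-hidden. The model in the proof of Lemma 5 has $Y\perp\!\!\!\perp(F,\mathbf X_J)$ for $|J|<k$, and that lemma gives (5.3). ∎

### A.5 Proof of Theorem 4

In this section, constants may also depend on the range of $R$ and, in setting (I), on $\sigma$.

**The choice of order.** Let $K'$ be any number with $\log_qK'=Rs+O(\log s)$. For $k/s$ near $D(R)$, (2.2) gives

$$\log_q\{K'\rho(s,k)\}=s\big[H(k/s)-H\{D(R)\}\big]+O(\log s).$$

The derivative of $H$ is bounded away from zero there. Also $\rho(s-1,k)\ge\rho(s,k)$. Hence, for large $c$ and $s$, the orders $k_+=\lceil sD(R)+c\log s\rceil$ and $k_-=\lfloor sD(R)-c\log s\rfloor$ satisfy

$$K'\rho(s-1,k_+-1)\ge s^2,\qquad K'\rho(s,k_--1)<1. \tag{A.4}$$

In both settings $s=O(\log p)$, so LSVS$_k$ runs in time $p^{k+O(1)}$. Also $(2s)^{k_-}=p^{O(\log s)}$, $n^{2a}\le p^a$ and $sd/p\to0$. For large $c_3$, the right side of (5.3) with $k=k_-$ therefore tends to zero under the query budget in (b).

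**Setting (I).** Take $K'=K$. Part (b) follows from Theorem 3.

For part (a), use case (i) with $\ell=\lceil s\log_2q\rceil$, or case (ii). By (A.4), Theorem 1 applies with $\xi\to0$. Both $K$ and $1/\kappa$ are at most $n^{cc_0}$. For small $c_0$, Theorem 2 gives $\mathcal P_a\to1$.

A query algorithm obtains each conditional mean in (3.1) by querying $\mathbf 1(F=f)$ and its product with the variable concerned. The error is $O(K/n)=o(\kappa\theta)$, and the number of queries is $O\{KL(qp)^k\}$.

**Setting (II), part (b).** The fields can be represented as

$$Z_j(f)=e^{-f^\top f/2}\sum_{\beta\in\mathbb N_0^r}\epsilon_{j\beta}f^\beta/\sqrt{\beta!},$$

with independent standard normal coefficients. They extend to entire functions on $\mathbb C^r$. On the polydisc of radius 2, $|Z_j|$ is at most

$$W_j=e^{2r}\sum_\beta|\epsilon_{j\beta}|2^{|\beta|}/\sqrt{\beta!}.$$

The weights are summable, so $W_j$ is sub-Gaussian. With probability tending to one, $\max_{j\in\mathcal A}W_j\le s^2$. Since $|\Phi(z)|\le e^{|z|^2}$ for complex $z$, the functions $y_j=\Phi(Z_j)$, $j\in\mathcal A$, are then bounded by $e^{s^4}$ on the polydisc.

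For $g:\{0,1\}^{\mathcal A}\to\mathbb R$, let $\tilde g$ be its multilinear extension, and let $\partial_I$ denote differentiation once in each variable in $I$. Put $N=\lceil\log n\log\log n\rceil$. For each $I\subseteq\mathcal A$ with $|I|<k_-$, consider the function $f\mapsto(\partial_I\tilde g)\{y(f)\}$. Require its Taylor coefficients at zero to vanish whenever all $r$ exponents are less than $N$.

These are $N^r2^s\rho(s,k_--1)$ homogeneous real linear conditions on $g$. Since $s\asymp\log\log n$, (A.4) applies with $K'=N^r$. There is thus a solution with $\max|g|=1$.

Each of the functions above is bounded by $e^{cs^5}$ on the polydisc. By Cauchy's estimates, it is at most $e^{cs^5}r2^{r-N}$ in absolute value on $[0,1]^r$. For $J\subseteq\mathcal A$,

$$E(g\mid F=f,\mathbf X_J)=\sum_{I\subseteq J}(\partial_I\tilde g)\{y(f)\}\prod_{j\in I}\{X_j-y_j(f)\}.$$

For $|J|<k_-$, this is at most $e^{cs^5}2^{-N}\le n^{-a}$ in absolute value when $n$ is large. Conditioning on predictors outside $\mathcal A$ changes nothing. Hence $\mathcal A$ is $n^{-a}$-hidden with probability tending to one, and Lemma 5 proves (b).

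**Setting (II), part (a): the signal.** Now put $N=\lfloor\log n/(\log\log n)^4\rfloor$, and let $\mathcal G=\{0,1/N,\dots,(N-1)/N\}^r$. Then (A.4) applies with $K'=|\mathcal G|\le2^s$.

For $r=1$, the covariance matrix of $Z_j$ on $\mathcal G$ has entries

$$e^{-i^2/(2N^2)}\,\big(e^{i/N^2}\big)^{l}\,e^{-l^2/(2N^2)},\qquad 0\le i,l<N.$$

The middle factor is a Vandermonde matrix whose nodes lie in $[1,e]$ and are at least $N^{-2}$ apart. Lagrange's formula bounds the entries of its inverse by $(4N^2)^N$. For general $r$, the covariance matrix is a tensor power of this one. Its smallest eigenvalue $v^2\le1$ thus satisfies $\log(1/v)\le cN\log N$.

On $\mathcal G$, we may therefore write $Z_j(f)=Z'_{jf}+v\epsilon'_{jf}$. Here the $\epsilon'_{jf}$ are independent standard normal variables, independent of the centered Gaussian array $Z'$. With probability tending to one, $|Z'_{jf}|\le s$ and $|Z_j(f)|\le s$ for all $j\in\mathcal A$ and $f\in\mathcal G$.

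Condition on an array $Z'$ satisfying its bound. The vectors $\mu_j(f)$ are then independent. We claim that they satisfy (5.1) with $\sigma=v\phi(s+2)/20$, where $\phi=\Phi'$.

Let $(t_1,t_2)$ be a unit vector. If $|t_1-t_2|\le1/2$, its inner product with any probability vector exceeds $1/5$ in absolute value. Otherwise, the event in (5.1) confines $y_j(f)$ to an interval of length $4\sigma$. On $|\epsilon'_{jf}|\le2$, the derivative of $y_j(f)$ with respect to $\epsilon'_{jf}$ is at least $v\phi(s+2)$. The event thus has probability at most $0.05+4\sigma/\{v\phi(s+2)\}=1/4$, as claimed.

Consequently (A.2) holds on $\mathcal G$ for all $\alpha\in\mathcal A$, with $\ell=s$, except with conditional probability $s2^{-s}$. When $|Z_j(f)|\le s$, (5.2) also holds, because $\Phi(-s)\ge\sigma$. The deterministic step of Appendix A.2 now gives, uniformly over the models,

$$\min_{\alpha\in\mathcal D_\theta}\max_{f\in\mathcal G}u_\alpha(f)\ge\theta\exp\{-cs^2(N\log N+s^2)\}=n^{-o(1)}. \tag{A.5}$$

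**Setting (II), part (a): estimation.** The bivariate normal orthant formula gives $E\mu_j(f)^\top\mu_j(f')=\gamma(\|f-f'\|)$, where

$$\gamma(t)=\tfrac12+\pi^{-1}\arcsin\big(e^{-t^2/2}/2\big).$$

This function is 1-Lipschitz, and $\gamma(0)-\gamma(t)\ge t^2/c$ for $0\le t\le\sqrt r$. The following three events involve only the design and $F_1,\dots,F_n$, and each has probability tending to one.

1. Every $Z_j$ is $c(\log p)^{1/2}$-Lipschitz on $[0,1]^r$. This follows from the sub-Gaussian bound on $W_j$ and Cauchy's estimates.
2. For all $i\ne l$, $|S^0_{il}-\gamma(\|F_i-F_l\|)|\le\zeta$. This follows from Hoeffding's inequality.
3. Every ball of radius $h/4$ centered in $[0,1]^r$ contains at least $m=nh^r/c$ of the $F_i$. This follows from Chernoff's inequality on a partition into small cubes.

Work on these events, and note that $\zeta=o(h)$. If $\|F_i-F_{i'}\|\le h/4$, then $\Delta^0_{ii'}\le h$. Conversely, choosing $l\notin\{i,i'\}$ with $\|F_l-F_i\|\le h/4$ gives

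$$\Delta^0_{ii'}\ge\gamma(0)-\gamma(\|F_i-F_{i'}\|)-h.$$

Thus $\Delta^0_{ii'}\le2h$ implies $\|F_i-F_{i'}\|\le c\sqrt h$.

Lemma 4 applies with $\omega=c(h\log p)^{1/2}$, and on its event $\max|w-w^0|\le2\zeta/h$. For small $c_0$, its error bound is $O(n^{-1/(40r)})$. Each $f\in\mathcal G$ is within $h/4$ of some $F_i$, for which $|u_\alpha(f)-u_\alpha(F_i)|\le cs\omega$. Both errors are negligible relative to (A.5). Together with (3.2), this gives $\mathcal P_a\to1$.

Finally, a query algorithm uses the weights $\mathbf 1(\|F-f\|\le h)$ for $f\in\mathcal G$. It estimates every $u_\alpha(f)$ with error $O(s\omega+n^{-1}h^{-r})$, using $O\{|\mathcal G|L(qp)^k\}$ queries. This error is also negligible relative to (A.5). ∎

## References

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory* **48**, 569–579.

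Arpe, J. and Mossel, E. (2008). Multiple random oracles are better than one. *arXiv*:0804.3817.

Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, 594–603.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of the 26th ACM Symposium on Theory of Computing*, 253–262.

Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. Preprint.

Chen, S., Peng, H. and Zhou, M. (2026). Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. *arXiv*:2603.27085.

Cohen, G., Honkala, I., Litsyn, S. and Lobstein, A. (1997). *Covering Codes*. North-Holland, Amsterdam.

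Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. *arXiv*:2502.06443.

Crawford, L., Zeng, P., Mukherjee, S. and Zhou, X. (2017). Detecting epistasis with the marginal epistasis test in genetic mapping studies of quantitative traits. *PLoS Genetics* **13**, e1006869.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* **70**, 849–911.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* **65**, 612–625.

He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *The Annals of Statistics* **41**, 342–369.

Jannink, J.-L. (2007). Identifying quantitative trait locus by genetic background interactions in association studies. *Genetics* **176**, 553–561.

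Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. *arXiv*:2407.05622.

Kalai, A. T. and Teng, S.-H. (2008). Decision trees are PAC-learnable from most product distributions: A smoothed analysis. *arXiv*:0812.0933.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45**, 983–1006.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* **107**, 1129–1139.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences* **49**, 149–167.

Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record* **7**, Part 4, 142–163.

Song, R., Lu, W., Ma, S. and Jeng, X. J. (2014). Censored rank independence screening for high-dimensional survival data. *Biometrika* **101**, 799–814.

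Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *The Annals of Statistics* **15**, 234–251.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* **62**, Article 13.

Yang, B., Yuan, Q. and Yin, X. Sufficient variable screening for ultrahigh-dimensional right censored data via independence measures. *Statistica Sinica*, preprint SS-2021-0250, doi:10.5705/ss.202021.0250.

Yin, X. and Hilafu, H. (2015). Sequential sufficient dimension reduction for large p, small n problems. *Journal of the Royal Statistical Society: Series B* **77**, 879–892.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* **104**, 771–783.
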